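# Adaptive Subspace Detectors of Growing Rank: Performance and Design in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the adaptive subspace matched filter (ASMF) built on the regularized sample covariance matrix in Gaussian clutter, or on the regularized Tyler estimator in compound Gaussian clutter. Its large dimensional performance was known for a signal subspace of fixed rank $r$. We obtain the false alarm and detection probabilities for every rank from one up to a fixed fraction, smaller than one, of the dimension $N$. We assume that $N$ is comparable to the number $n$ of training samples, that the clutter covariance is bounded and satisfies a nondegeneracy condition, that the effective loading stays away from zero, and that the signal energy is at most $\sqrt r\log^2n$. Our formula holds conditionally on the training data, with relative error $n^{-1/2+\epsilon}$ for probabilities down to any fixed negative power of $n$. A second formula, which does not require the covariance, has the same accuracy. No estimate based on the training data can improve the exponent $1/2$ uniformly over the same range. For signal energies $O(\sqrt r)$, the fixed-rank formula remains asymptotically correct when $r=o(n^{2/3})$, and it fails beyond this order already in white clutter. Finally, we derive a threshold with the prescribed false alarm rate and, when $r\to\infty$, a regularization parameter that is asymptotically optimal for a given steering vector at all fixed levels and all energies $O(\sqrt r)$.

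**Index Terms**—Adaptive subspace matched filter, growing rank, regularized Tyler estimator, constant false alarm rate, random matrix theory.

## I. INTRODUCTION

When the steering vector of a target is uncertain, a radar can search for it in a subspace. The resulting detector needs an estimate of the clutter covariance. With the plain sample covariance matrix and Gaussian clutter, its distribution is known exactly [2]. With few training samples the estimate must be regularized, and the distribution then depends on the unknown covariance.

Random matrix theory has resolved this difficulty for small subspaces. The rank-one detector was analyzed in [3], [4]. Ben Atitallah, Kammoun, Alouini and Al-Naffouri [1, Theorem 5] treated any fixed rank, for both the regularized sample covariance matrix (RSCM) and the regularized Tyler estimator (RTE). Their theorem has an additive $o(1)$ error, and their regularization parameter maximizes an upper bound on the detection probability. Later work has optimized nonlinear shrinkage for one randomly oriented steering vector [5], for Hotelling's statistic, which uses no signal subspace [6], and for linear regression [7]. To our knowledge, the regularized ASMF has not been analyzed when its rank grows.

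This case arises in the application considered in [1]. A Doppler uncertainty interval of half-width $f_{\max}$ spans about $2Nf_{\max}$ dimensions [8], so a fixed uncertainty gives a rank proportional to $N$.

In this paper we remove the fixed-rank hypothesis. The analysis rests on a second fixed-point equation, attached to the orthogonal complement of the signal subspace. It corrects the mean and variance of the fixed-rank approximation, and we show that these two corrections suffice at every admissible rank. The error is relative, so the result is informative at small false alarm rates. As in [5], we condition on the training data, which allows the parameters to be selected from those same data.

Several of our tools are borrowed. Gaussian integration by parts is combined with variance bounds as in [9]. Equivalents for products of different resolvents also occur for sketched ridge ensembles [10]. Our estimates use the generalized cross-validation correction [11], which is also present in [1], [4]. The comparison of extreme Tyler weights follows an idea of [12]. Tails are handled by Cramér's tilting method, and the lower bound by Le Cam's two-point method.

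Section II gives the model and Section III the covariance estimators. Section IV contains the main results and the design. Section V determines the range of validity of the fixed-rank formula. Proofs are in the appendices.

*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The vector $u$ is standard complex Gaussian, $\bar\Phi$ is the real standard normal tail, and $\bar\Phi(z_\eta)=\eta$. Positive constants $K$ depend only on the constant $\kappa$ below and may change between occurrences. We write $a\prec b$ if, for all $\delta,D>0$ and large $n$, the bound $|a|\le n^\delta b$ holds with probability at least $1-n^{-D}$, simultaneously for all parameters and indices involved.

## II. PROBLEM STATEMENT

The primary and training observations in $\mathbb C^N$ are
$$y=\alpha v+\sqrt{\tau_0}\,z_0,\qquad x_i=\sqrt{\tau_i}\,z_i,\quad 1\le i\le n,$$
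where $z_0,\dots,z_n$ are independent $\mathcal{CN}(0,C)$ vectors. The textures $\tau_i>0$ are independent of these vectors, and we condition on them. In Gaussian clutter they equal one. The steering vector $v$ is deterministic with unit norm, and $\alpha=0$ is the null hypothesis.

Let $H\in\mathbb C^{N\times r}$ be deterministic with $H^*H=I_r$. We do not require $v$ to lie in its range. If $G_1$ is proportional to the inverse of a covariance estimate, the ASMF compares
$$\hat S=\frac{y^*G_1H(H^*G_1H)^{-1}H^*G_1y}{y^*G_1y}$$
with a threshold $\gamma$. Since $\hat S$ is invariant to the scale of $y$, we set $\tau_0=1$, so that $\alpha$ stands for $\alpha/\sqrt{\tau_0}$. Fix $\kappa\ge2$.

**Assumption A-1.** The ratio $c_N=N/n$ lies in $[1/\kappa,\kappa]$. The matrix $C$ is invertible, $\|C\|\le\kappa$ and $\operatorname{tr}C=N$.

**Assumption A-2.** We have $H^*CH\succeq I_r/\kappa$, and at least $r+N/\kappa$ eigenvalues of $C$ are at least $1/\kappa$.

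If $r=o(N)$, the eigenvalue count follows from A-1 after enlarging $\kappa$. If $C\succeq I/\kappa$, then A-2 only says that $r\le(1-1/\kappa)N$.

## III. ESTIMATION OF THE CLUTTER COVARIANCE MATRIX

### A. Regularized estimators

In Gaussian clutter we use the RSCM, $\frac{1-\rho}{n}\sum_i x_ix_i^*+\rho I$. In compound Gaussian clutter we use the RTE, defined by
$$\hat C=(1-\rho)\,c_N\sum_{i=1}^n\frac{x_ix_i^*}{x_i^*\hat C^{-1}x_i}+\rho I .$$
This equation almost surely has a unique positive definite solution for $\max(0,1-n/N)<\rho\le1$ [13].

Both estimators have the form $\rho(I+\hat t\hat X\hat X^*)$ with observable $\hat t$ and $\hat X$.

- For the RSCM, $\hat X=[x_1,\dots,x_n]/\sqrt n$ and $\hat t=(1-\rho)/\rho$.
- For the RTE, $\hat X$ has columns $x_i/(x_i^*\hat C^{-1}x_i)^{1/2}$, rescaled by a common factor so that $\|\hat X\|_F^2=N$, and $\hat t=\operatorname{tr}\hat C/(\rho N)-1$.

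Put $\Pi_1=I$ and $\Pi_2=I-HH^*$. For $B\succeq0$ and $j\in\{1,2\}$, define
$$\mathcal G_j(B)=\Pi_j(I+\Pi_jB\Pi_j)^{-1}\Pi_j,\qquad G_j=\mathcal G_j(\hat t\hat X\hat X^*).$$
Block inversion gives
$$\Delta\triangleq G_1-G_2=G_1H(H^*G_1H)^{-1}H^*G_1. \tag{1}$$
Hence $\hat S>\gamma$ if and only if $y^*My>0$, where
$$M=\Delta-\gamma G_1=\nu_1G_1+\nu_2G_2,\qquad \nu_1=1-\gamma,\quad \nu_2=-1 .$$

### B. Deterministic equivalents

For $t\ge0$, let $e_j\in(0,1]$ solve
$$e_j(1+th_j)=1,\qquad h_j=\tfrac1n\operatorname{tr}CT_j,\qquad T_j=\mathcal G_j(te_jC). \tag{2}$$
The left side equals $e_j+\frac1n\operatorname{tr}(\Pi_j-T_j)$. As a function of $e_j$, it vanishes at zero and has slope at least one, so the solution exists and is unique. Define
$$\psi_{jk}=\tfrac1n\operatorname{tr}CT_jCT_k,\qquad d_{jk}=1-t^2e_je_k\psi_{jk}.$$
The matrix $te_jC^{1/2}T_jC^{1/2}$ lies between $0$ and $I$ and has trace $n(1-e_j)$. Consequently $e_j\le d_{jk}\le1$, and $e_j\ge1/K$ for $t\le\kappa$.

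We associate with $\rho$ a deterministic value of $t$. For the RSCM it is $(1-\rho)/\rho$. For the RTE it solves $1-e_1(t)=c_N(1-\rho)$, which is the change of parameter used in [1]. Let $\mathcal R$ be the interval of values $\rho$ for which $t\in[0,\kappa]$.

For the RSCM, $\mathcal R=[1/(1+\kappa),1]$. For the RTE with $C$ bounded below, $\mathcal R$ contains any interval $[\rho_0,1]$ at a fixed distance above $\max(0,1-n/N)$, once $\kappa$ is large enough.

### C. Asymptotic behaviour of the RTE

**Proposition 1.** *Under A-1, for $\rho\in\mathcal R$, we have $\hat C=\rho\big(I+\frac tn\sum_iw_iz_iz_i^*\big)$ with weights satisfying*
$$\max_i|w_i-1|\prec n^{-1/2},\qquad \frac1n\sum_i(w_i-1)\prec n^{-1}.$$

*Proof.* See Appendix B. ∎

The first estimate is essentially known [3]. By itself it allows the mean of $y^*My$ to move by as much as a standard deviation when $r$ is of order $N$. The second estimate will rule this out.

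## IV. PERFORMANCE OF ASMF DETECTORS OF GROWING RANK

We study the conditional probability
$$P(\rho,\gamma,\alpha)=\mathbb P[\hat S>\gamma\mid x_1,\dots,x_n]$$
on the domain
$$\mathcal D:\quad \rho\in\mathcal R,\qquad 0\le\gamma\le\gamma_0\triangleq\min\{1,\,r\log^3n/n\},\qquad \alpha^2\le\sqrt r\log^2n .$$

### A. False alarm and detection probabilities

Let
$$J=H^*T_1H,\qquad \Sigma=H^*T_1CT_1H/d_{11},$$
$$L=\xi^*J^{-1}\xi,\qquad \xi\sim\mathcal{CN}(\alpha H^*T_1v,\Sigma).$$
In this notation, the approximation of [1, Theorem 5] is
$$F_0(\rho,\gamma,\alpha)=\mathbb P[L>\gamma\operatorname{tr}CT_1].$$
It involves only the first equation in (2). Using both equations, we define
$$\mu=\sum_j\nu_j\big(\operatorname{tr}CT_j+\alpha^2v^*T_jv\big),$$
$$\sigma^2=\sum_{j,k}\frac{\nu_j\nu_k}{d_{jk}}\big(\operatorname{tr}CT_jCT_k+2\alpha^2v^*T_jCT_kv\big),$$
$$F(\rho,\gamma,\alpha)=\mathbb P\left[\frac{L-\mathbb EL}{\sqrt{\operatorname{Var}L}}>-\frac{\mu}{\sigma}\right].$$

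**Theorem 2 (False alarm and detection probabilities).** *Assume A-1 and A-2, and consider the RSCM in Gaussian clutter or the RTE in compound Gaussian clutter. Fix $\epsilon,D>0$. For large $n$, we have $\sigma^2\ge r/K$ on $\mathcal D$, and with probability at least $1-n^{-D}$,*
$$|P-F|\le n^{-1/2+\epsilon}F+n^{-D}\qquad\text{everywhere on }\mathcal D. \tag{3}$$
*On the same event, $P(\rho,\gamma_0,\alpha)\le n^{-D}$.*

*Proof.* See Appendix D. ∎

The last assertion shows that thresholds above $\gamma_0$ play no role. Averaging (3) gives the same bound for the unconditional probability, with $2n^{-D}$ in place of $n^{-D}$. A random primary texture is handled by averaging $F(\rho,\gamma,\alpha/\sqrt{\tau_0})$, at the additional cost $\mathbb P[\alpha^2/\tau_0>\sqrt r\log^2n]$.

### B. Consistent estimates

The function $F$ depends on $C$. To estimate it, put
$$R_j=\hat X^*G_j\hat X,\qquad \hat e_j=1-\frac{\hat t}{n}\operatorname{tr}R_j .$$
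For an $n\times n$ matrix $B$, write $B^\circ=B-\frac1n(\operatorname{tr}B)I_n$. Define
$$\hat\mu=\sum_j\nu_j\Big(\frac{\operatorname{tr}R_j}{\hat e_j}+\alpha^2v^*G_jv\Big),\qquad 
\hat A=\sum_j\frac{\nu_j}{\hat e_j^2}R_j^\circ,\qquad 
\hat b=\alpha\sum_j\frac{\nu_j}{\hat e_j}\hat X^*G_jv,$$
$$\hat F(\rho,\gamma,\alpha)=\mathbb P_u\big[\hat\mu+u^*\hat Au+2\Re(\hat b^*u)>0\big].$$
For $\alpha=0$, this quantity depends only on $H$ and the training data. It can be evaluated by diagonalizing $\hat A$ and computing a one-dimensional integral.

**Theorem 3.** *Under the hypotheses of Theorem 2, inequality (3) also holds with $\hat F$ in place of $P$.*

*Proof.* See Appendix D. ∎

The next result shows that the exponent in this uniform estimate is optimal at every rank.

**Proposition 4.** *Let $c_N\in[1/\kappa,\kappa]$ and $1\le r\le(1-1/\kappa)N$, with $n$ large. There are a threshold $\gamma\le\gamma_0$ and two covariance matrices satisfying A-1 and A-2 with the following property. Under one of the two, any given estimate based on the training data differs from $P(1,\gamma,0)$ by at least $1/(K\sqrt n)$ with probability at least $1/4$.*

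*Proof.* See Appendix E. ∎

### C. Setting of the threshold and of the regularization parameter

For a level $\eta$, let $\hat\gamma(\rho)$ be the smallest solution in $[0,\gamma_0]$ of $\hat F(\rho,\gamma,0)=\eta$. Define also
$$\gamma_*=1-\frac{\hat e_1\operatorname{tr}R_2}{\hat e_2\operatorname{tr}R_1},\qquad 
\hat\delta(\rho)=\frac{v^*(\Delta-\gamma_*G_1)v}{\|\hat A(\gamma_*)\|_F},$$
where $\hat A(\gamma_*)$ is $\hat A$ evaluated at $\gamma=\gamma_*$.

**Corollary 5.** *Under the hypotheses of Theorem 2, the following statements hold with probability at least $1-n^{-D}$ for large $n$.*

1) *For $n^{-D}\le\eta\le1/2$, the threshold $\hat\gamma(\rho)$ exists, and*
$$\sup_{\rho\in\mathcal R}\big|P(\rho,\hat\gamma(\rho),0)/\eta-1\big|\le n^{-1/2+\epsilon}.$$
*In particular, $\rho$ may be chosen from the training data in any way.*

2) *Let $r\to\infty$ and fix $\eta\in(0,1/2]$. Uniformly in $\rho\in\mathcal R$ and $\alpha^2\le\kappa\sqrt r$,*
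$$P(\rho,\hat\gamma(\rho),\alpha)=\bar\Phi\big(z_\eta-\alpha^2\hat\delta(\rho)\big)+o(1).$$
*No threshold with $P(\rho,\gamma,0)\le\eta$ gives a detection probability exceeding this by more than $o(1)$.*

*Proof.* See Appendix E. ∎

Thus, for growing rank, a maximizer of $\hat\delta$ over a search interval contained in $\mathcal R$ asymptotically maximizes the detection probability over that interval. This choice depends on neither the amplitude, the primary texture nor the level.

## V. RANGE OF VALIDITY OF THE FIXED-RANK FORMULA

**Proposition 6.** *Under the hypotheses of Theorem 2, the following statements hold.*

1) *If $r=o(n^{2/3})$, then $F-F_0\to0$ uniformly on the part of $\mathcal D$ where $\alpha^2\le\kappa\sqrt r$.*

2) *Let $C=I$, and fix $\rho<1$ in $\mathcal R$ and $\eta\in(0,1)$. If $\gamma_\eta$ solves $F_0(\rho,\gamma_\eta,0)=\eta$, then*
$$P(\rho,\gamma_\eta,0)-\bar\Phi\left(z_\eta+\frac{r^{3/2}}{n}\,\frac{t^2e_1^3}{(1+te_1^2)^2}\right)\to0$$
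*in probability. If $r/n^{2/3}\to\infty$, then also $P(\rho,\gamma_\eta,\alpha)\to0$ in probability whenever $\alpha^2\le\kappa\sqrt r$.*

*Proof.* See Appendix F. ∎

Part 1 recovers [1, Theorem 5] on $\mathcal R$ and extends it to $r=o(n^{2/3})$. Part 2 shows that this order is sharp. Well beyond it, the fixed-rank threshold is so high that targets of energy $O(\sqrt r)$ are missed with probability tending to one. Corollary 5 gives nontrivial power in this same energy range for targets in the signal subspace.

## VI. CONCLUSION

Under A-1 and A-2, we obtained the false alarm and detection probabilities of the ASMF-RSCM and ASMF-RTE for ranks up to a fixed fraction of the dimension. We also gave estimates of these probabilities whose uniform accuracy is optimal up to a factor $n^\epsilon$. The design is optimal within the ASMF family; we make no claim about other detectors. Vanishing loading, ranks with $r/N\to1$ and non-Gaussian speckle are not covered. The constants are not explicit, and we report no simulations.

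## APPENDIX A
## RESOLVENT ESTIMATES

In this appendix, $X=[z_1,\dots,z_n]/\sqrt n$ and $S=XX^*$. The quantities $G_j$, $R_j$ and $\hat e_j$ are computed from $(X,t)$, with $t\in[0,\kappa]$. Note that $\hat e_j=\frac1n\operatorname{tr}(I+tX^*\Pi_jX)^{-1}$, so $1\le1/\hat e_j\le1+t\|X\|^2$.

We use three standard facts [14], [15]. First, $\|X\|$ has bounded moments and is at most $K$ outside an event of probability $e^{-n}$. Second, for smooth $f$ of polynomial growth and $p\ge2$,
$$\|f(X)-\mathbb Ef(X)\|_{L^p}\le K_pn^{-1/2}\big\|\,\|\nabla f\|_F\big\|_{L^p}. \tag{4}$$
Third, $XU$ has the law of $X$ for every unitary $U$. Concentration on the sphere therefore gives, for $B=X^*g(S)X$ with any matrix-valued function $g$,
$$B_{ii}-\tfrac1n\operatorname{tr}B\prec\|B\|_F/n. \tag{5}$$
The functions considered below are Lipschitz in $(t,\gamma)$, with constants polynomial in $n$ and $\|X\|$. A union bound over a grid makes their estimates simultaneous in these parameters.

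Write $B\approx B'$ for $\|B-B'\|_F\le Kn^{-3/2}$, and let $\chi_{jk}=\psi_{jk}/d_{jk}$.

**Lemma 7.** *We have*
$$\mathbb EG_j\approx T_j,\qquad \mathbb E[G_jCG_k]\approx\frac{T_jCT_k}{d_{jk}},\qquad \mathbb E[G_jSG_k]\approx\frac{e_je_kT_jCT_k}{d_{jk}}.$$
*Moreover, up to errors $O(n^{-2})$,*
$$\tfrac1n\mathbb E\operatorname{tr}R_j=e_jh_j,\qquad \tfrac1n\mathbb E\operatorname{tr}R_jR_k=e_je_kh_jh_k+e_j^2e_k^2\chi_{jk}.$$

*Proof.* We have $dG_j=-tG_j(dS)G_j$. The integration by parts formula $\mathbb E[X_{pi}f]=\frac1n\sum_qC_{pq}\mathbb E[\partial f/\partial\bar X_{qi}]$ gives
$$\mathbb E[SG_j]=\mathbb E[\hat e_jCG_j], \tag{6}$$
$$\mathbb E[SG_jCG_k]=\mathbb E\big[\hat e_jCG_jCG_k-\tfrac tn\operatorname{tr}(SG_jCG_k)\,CG_k\big], \tag{7}$$
$$\mathbb E[SG_jSG_k]=\mathbb E\big[\hat e_jCG_jSG_k+\tfrac1n\operatorname{tr}(SG_j-tSG_jSG_k)\,CG_k\big]. \tag{8}$$
If $W$ is one of the products above and $B$ is deterministic, (4) gives $\operatorname{Var}(\operatorname{tr}BW)\le K\|B\|_F^2/n$. In particular, normalized traces have variance $O(n^{-2})$. By Cauchy–Schwarz and duality, each scalar factor in (6)–(8) can be replaced by its mean, up to $\approx$. Taking a normalized trace turns such an error into $O(n^{-2})$.

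Let $\bar e_j=\mathbb E\hat e_j$. Combining (6) with $\Pi_j(I+tS)G_j=\Pi_j$ gives $\mathbb EG_j\approx\mathcal G_j(t\bar e_jC)$. The trace of (6) then shows that $\bar e_j$ solves (2) up to $O(n^{-2})$. Since the slope in (2) is at least one, $\bar e_j=e_j+O(n^{-2})$. This proves the assertions on $G_j$ and $\operatorname{tr}R_j$.

In the rest of the proof, scalar identities hold up to $O(n^{-2})$. For $B\in\{C,S\}$, we use
$$T_j\,\mathbb E[G_jBG_k+tSG_jBG_k]=T_j\,\mathbb E[BG_k],\qquad T_j(I+te_jC)\Pi_j=\Pi_j. \tag{9}$$

Put $\chi=\frac1n\mathbb E\operatorname{tr}CG_jCG_k$ and $\beta=\frac1n\mathbb E\operatorname{tr}SG_jCG_k$. The trace of (7) gives $\beta=e_j\chi-t\beta h_k$, that is, $\beta=e_je_k\chi$. Equations (7) and (9) give
$$\mathbb E[G_jCG_k]\approx(1+t^2\beta)T_jCT_k.$$
Thus $\chi=(1+t^2e_je_k\chi)\psi_{jk}$. Since $d_{jk}\ge1/K$, we obtain $\chi=\chi_{jk}$ and $1+t^2\beta=1/d_{jk}$.

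Finally, put $\beta'=\frac1n\mathbb E\operatorname{tr}SG_jSG_k=\frac1n\mathbb E\operatorname{tr}R_jR_k$. The trace of (8) gives
$$\beta'=e_j^2e_k\chi_{jk}+(e_jh_j-t\beta')h_k,$$
which is the stated value of $\beta'$. Equations (8) and (9) give
$$\mathbb E[G_jSG_k]\approx(e_k-te_jh_j+t^2\beta')T_jCT_k.$$
Using $te_jh_j=1-e_j$, the coefficient reduces to $e_je_k/d_{jk}$. ∎

Conditionally on the training data, $y^*My$ has the law of $\tilde\mu+u^*Au-\operatorname{tr}A+2\Re(b^*u)$, where
$$A=C^{1/2}MC^{1/2},\qquad b=\alpha C^{1/2}Mv,\qquad \tilde\mu=\operatorname{tr}A+\alpha^2v^*Mv.$$
Its variance is $\tilde\sigma^2=\|A\|_F^2+2\|b\|^2$. Put also $\hat\sigma^2=\|\hat A\|_F^2+2\|\hat b\|^2$.

**Lemma 8.** *For both estimators, the following estimates hold on $\mathcal D$.*

a) *We have $\hat e_j-e_j\prec n^{-1/2}$. For $p,q$ among $v$ and the columns of $H$, we have $p^*Bq\prec n^{-1/2}$ when $B$ is any of*
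$$G_j-T_j,\qquad G_jCG_k-\frac{T_jCT_k}{d_{jk}},\qquad \frac{G_j\hat X\hat X^*G_k}{\hat e_j\hat e_k}-\frac{T_jCT_k}{d_{jk}}.$$

b) *We have $|\tilde\mu-\mu|+|\hat\mu-\mu|\prec\sqrt{r/n}$ and $|\tilde\sigma^2-\sigma^2|+|\hat\sigma^2-\sigma^2|\prec r/\sqrt n$.*

*Proof for the RSCM.* Part a) follows from Lemma 7 and (4). Since $\alpha^2\prec\sqrt r$, it also controls the terms containing $\alpha$ in b). We may therefore take $\alpha=0$.

Lemma 7 shows that $\mathbb E\tilde\mu-\mu$ and $\mathbb E\tilde\sigma^2-\sigma^2$ are $O(1/n)$. Each of $\hat\mu$ and $\hat\sigma^2$ is $n$ times a smooth function of $\frac1n\operatorname{tr}R_j$ and $\frac1n\operatorname{tr}R_jR_k$. At the values given in Lemma 7, these expressions equal $\mu$ and $\sigma^2$. The arguments have fluctuations $O(1/n)$ in every $L^p$, so a second-order Taylor expansion shows that their biases are also $O(1/n)$.

For the fluctuations, we use $\hat e_2-\hat e_1=\frac tn\operatorname{tr}S\Delta$ and the identities
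$$\tilde\mu=\operatorname{tr}C\Delta-\gamma\operatorname{tr}CG_1,\qquad 
\hat\mu=\frac{\operatorname{tr}S\Delta}{\hat e_1\hat e_2}-\gamma\frac{\operatorname{tr}SG_1}{\hat e_1}, \tag{10}$$
$$\hat A=\hat e_1^{-2}(X^*\Delta X)^\circ+(\hat e_1^{-2}-\hat e_2^{-2})R_2^\circ-\gamma\hat e_1^{-2}R_1^\circ, \tag{11}$$
$$d\Delta=-t\big(\Delta(dS)G_1+G_2(dS)\Delta\big). \tag{12}$$
The bounds in this paragraph hold up to polynomial factors in $\|X\|$ and $\log n$. Since $\Delta$ has rank $r$, the gradients of $\operatorname{tr}C\Delta$ and $\operatorname{tr}S\Delta$ have norm $O(\sqrt r)$. Those of $\operatorname{tr}CG_1$ and $\operatorname{tr}SG_1$ have norm $O(\sqrt n)$, and that of $\hat e_j$ has norm $O(n^{-1/2})$. As $\gamma=O(r/n)$, both expressions in (10) have gradients of norm $O(\sqrt r)$. The matrices $A$ and $\hat A$ have Frobenius norm $O(\sqrt r)$ and differentials of norm $O(1)$. Hence $\tilde\sigma^2$ and $\hat\sigma^2$ also have gradients of norm $O(\sqrt r)$.

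By (4), all four fluctuations are $\prec\sqrt{r/n}$, which proves b). ∎

## APPENDIX B
## PROOF OF PROPOSITION 1 AND OF LEMMA 8 FOR THE RTE

Let $X_i=z_i/\sqrt n$, and define
$$w_i=\frac{e_1h_1}{X_i^*(\hat C/\rho)^{-1}X_i},\qquad S_w=\sum_iw_iX_iX_i^*.$$
The textures cancel in the equation for $\hat C$. Since $c_N(1-\rho)=te_1h_1$, that equation becomes $\hat C=\rho(I+tS_w)$. Therefore
$$w_iX_i^*(I+tS_w)^{-1}X_i=e_1h_1. \tag{13}$$

*Individual weights.* Let $\varphi_i(w)=wX_i^*(I+twS)^{-1}X_i$. If $w_i$ is the largest weight, then $S_w\preceq w_iS$, so (13) gives $\varphi_i(w_i)\le e_1h_1$. If it is the smallest weight, the inequality is reversed.

By (4), (5) and Lemma 7, $\varphi_i(1)-e_1h_1\prec n^{-1/2}$. The function $\varphi_i$ is increasing, with derivative $X_i^*(I+twS)^{-2}X_i$. Since $\|X_i\|^2-c_N\prec n^{-1/2}$, this derivative is at least $1/K$ on $[1/2,2]$ with the required probability. It follows that $\max_i|w_i-1|\prec n^{-1/2}$.

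*Traces.* Put $\bar\varepsilon=\frac1n\sum_i(w_i-1)$. Regard the following traces as functions $f$ of $S$:

- $\operatorname{tr}C\Delta$ and $\operatorname{tr}S\Delta$, for which we set $\ell=r$;
- $\operatorname{tr}CG_1$, $\operatorname{tr}SG_1$ and $\operatorname{tr}S$, for which we set $\ell=n$.

On bounded sets of positive semidefinite matrices, $\nabla f$ has norm at most $K$ and rank at most $K\ell$. The second derivative in a direction $E$ is at most $K\ell\|E\|^2$. For $\ell=r$, both facts follow from (12), because every term contains a factor $\Delta$.

Since $\|S_w-S\|\prec n^{-1/2}$, Taylor's formula and (5) give
$$\begin{aligned}
f(S_w)-f(S)&=\sum_i(w_i-1)(X^*\nabla f\,X)_{ii}+O_\prec(\ell/n)\\
&=\bar\varepsilon\operatorname{tr}(S\nabla f)+O_\prec\big(\sqrt{\ell/n}\big).
\end{aligned}\tag{14}$$
The second line uses only the uniform bounds on the weights and on the diagonal deviations. It requires no independence between them.

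Apply (14) to $f(S)=\operatorname{tr}S(I+tS)^{-1}$. Summing (13) gives $f(S_w)=ne_1h_1$, whereas $f(S)-ne_1h_1\prec1$. Moreover, $\operatorname{tr}(S\nabla f)=\operatorname{tr}S(I+tS)^{-2}\ge n/K$. Hence $\bar\varepsilon\prec1/n$, which proves Proposition 1.

*Transfer of Lemma 8.* Replace $X$ by $X_w=X\operatorname{diag}(w_i)^{1/2}$, keeping $t$ fixed. Since $\|X_w-X\|\prec n^{-1/2}$, part a) is preserved, and so are the bounds on the terms containing $\alpha$.

Take $\alpha=0$. By (14), the traces with $\ell=r$ change by $O_\prec(\sqrt{r/n})$, and those with $\ell=n$ change by $O_\prec(1)$. By (10), both means change by $O_\prec(\sqrt{r/n})$.

The changes in $\Delta$ and $X^*\Delta X$ have rank at most $2r$ and norm $O_\prec(n^{-1/2})$. Using (11), we see that $A$ and $\hat A$ change by $O_\prec(\sqrt{r/n})$ in Frobenius norm. The variances therefore change by $O_\prec(r/\sqrt n)$.

Finally, the observable pair is $(\hat X,\hat t)=(X_w/\sqrt q,\,qt)$, where $q=\operatorname{tr}S_w/N=1+O_\prec(1/n)$ by (14). This rescaling leaves $G_j$ and $\hat e_j$ unchanged and divides $R_j$ by $q$. Its effect is within the stated errors. ∎

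## APPENDIX C
## COMPARISON OF GAUSSIAN QUADRATIC FORMS

For Hermitian $A$, let $V=u^*Au-\operatorname{tr}A+2\Re(b^*u)$, with variance $s^2=\|A\|_F^2+2\|b\|^2$. For $|z|<s/\|A\|$,
$$\Lambda(z)\triangleq\log\mathbb Ee^{zV/s}=\frac{z^2}{2}+\sum_{p\ge3}\frac{z^p}{s^p}\Big(\frac{\operatorname{tr}A^p}{p}+b^*A^{p-2}b\Big). \tag{15}$$
Taking $z=\pm1/2$ gives
$$\mathbb P[|V|>xs]\le3e^{-x/2}. \tag{16}$$

**Lemma 9.** *Fix $\epsilon,D,K_0>0$. There is $\delta>0$ such that the following holds for large $n$, with $\omega=n^\delta$ and $1\le r\le K_0n$. Let $V_1,V_2$ be two such forms in the same vector $u$, with*
$$\|A_j\|\le K_0,\qquad r/K_0\le\|A_j\|_F^2\le\omega r,\qquad \|b_j\|\le\omega r^{1/4},$$
$$\|A_1-A_2\|_F\le\frac{\omega r}{\sqrt n},\qquad \|b_1-b_2\|\le\frac{\omega r^{5/4}}{\sqrt n}.$$
*Suppose that $A_2$ has an eigenvalue at least $1/K_0$, and that $|x_1-x_2|\le\omega(1+|x_2|)/\sqrt n$. Then $p_j=\mathbb P[V_j>s_jx_j]$ satisfy*
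$$|p_1-p_2|\le n^{-1/2+\epsilon}p_2+n^{-D}.$$

*Proof.* Constants here depend on $K_0$, and we may assume $\epsilon<1/2$. By (16), it suffices to treat $|x_2|\le\log^2n$. The hypotheses imply
$$|s_1^2-s_2^2|\le K\omega^2r^{3/2}/\sqrt n. \tag{17}$$

*Case $r\le n^{\epsilon/10}$.* Let $h=n^{-1/2+\epsilon/2}$. For small $\delta$, (16) and (17) show that
$$|V_1-V_2|+|s_1x_1-s_2x_2|\le h$$
outside an event of probability $n^{-D}$.

The variable $V_2$ is the sum of $a|u_1+\beta|^2$, with $a\ge1/K_0$, and an independent variable. The law of $|u_1+\beta|^2$ is a Poisson mixture of Gamma laws with integer shape at least one. Its density is therefore at most its survival function. Consequently, moving the threshold of $V_2$ by $h$ changes its tail by a factor between $e^{-K_0h}$ and $e^{K_0h}$. This proves the claim.

*Case $r>n^{\epsilon/10}$.* For $p\ge3$, a telescoping sum and (17) bound the difference between the coefficients of $z^p$ in (15) by
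$$pK^p\omega^{O(1)}r^{(3-p)/2}n^{-1/2}.$$
Thus, for $|z|\le2\log^2n$,
$$|\Lambda_j(z)-z^2/2|\le\frac{K|z|^3}{\sqrt r},\qquad 
|\Lambda_1(z)-\Lambda_2(z)|\le\frac{K\omega^{O(1)}|z|^3}{\sqrt n}. \tag{18}$$
Set $z_0=x_2$ if $|x_2|\ge1$, and $z_0=1$ otherwise. With $z=z_0+i\theta$, Laplace inversion gives
$$p_j=\mathbf 1_{\{z_0<0\}}+\frac1{2\pi}\int_{\mathbb R}e^{\Lambda_j(z)-zx_j}\frac{d\theta}{z}. \tag{19}$$

We first bound the contribution of large $|\theta|$. For small $\delta$, the eigenvalues $a_i$ of $A_j/s_j$ satisfy $\sum_ia_i^2\ge1/2$ and $a_i^2\le m\triangleq K/r$. Under the law tilted by $e^{z_0V_j/s_j}$, the eigencoordinates of $u$ remain independent Gaussian variables, with variances $(1-z_0a_i)^{-1}\ge1/2$. Hence
$$|e^{\Lambda_j(z)-\Lambda_j(z_0)}|\le\prod_i(1+\theta^2a_i^2/4)^{-1/2}\le(1+\theta^2m/4)^{-1/(4m)},$$
where the last step uses concavity of the logarithm. The region $|\theta|>\log n$ therefore contributes at most $n^{-1}e^{-x_2^2/2}$ to (19).

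On $|\theta|\le\log n$, (18) bounds the integrands by $Ke^{-(x_2^2+\theta^2)/2}$. It also bounds their relative difference by $K\omega^{O(1)}n^{-1/2}\log^6n$. We obtain
$$|p_1-p_2|\le K\omega^{O(1)}n^{-1/2}(\log^6n)\,e^{-x_2^2/2}.$$
The same comparison with $\Lambda(z)=z^2/2$ gives
$$|p_2-\bar\Phi(x_2)|\le Kr^{-1/2}(\log^6n)\,e^{-x_2^2/2}.$$
Hence $p_2\ge e^{-x_2^2/2}/(K\log^2n)$, and the lemma follows for small $\delta$. ∎

## APPENDIX D
## PROOF OF THEOREMS 2 AND 3

We work on the events of Lemma 8. On these events, $\|\hat X\|\le K$ and $I/K\preceq G_1\preceq I$, and both $\|A\|$ and $\|\hat A\|$ are at most $K$. Since $T_1$ commutes with $C$, Assumption A-2 shows that the eigenvalues of $\Sigma$ and $J$ lie in $[1/K,K]$.

*Step 1: size of the variance.* Write $A=A_\Delta-\gamma C^{1/2}G_1C^{1/2}$, where $A_\Delta=C^{1/2}\Delta C^{1/2}$ has rank at most $r$. By (1) and Lemma 8a),
$$\operatorname{tr}A_\Delta\ge\operatorname{tr}H^*G_1CG_1H\ge r/K,$$
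so $\|A_\Delta\|_F\ge\sqrt r/K$.

By A-2, the matrix $C^{1/2}G_1C^{1/2}$ has at least $r+N/\kappa$ eigenvalues above $1/K$. Interlacing shows that $A$ has at least $N/\kappa$ eigenvalues at most $-\gamma/K$. Thus $\gamma\sqrt n\le K\|A\|_F$, and
$$\|A_\Delta\|_F\le\|A\|_F+K\gamma\sqrt n\le K\|A\|_F.$$
We conclude that
$$r/K\le\|A\|_F^2\le K(r+\gamma^2n)\prec r. \tag{20}$$
By Lemma 8b), the same bounds hold for $\|\hat A\|_F^2$, and $\sigma^2\ge r/K$.

*Step 2: comparison with $L$.* The variable $L-\mathbb EL$ is the centered quadratic form with parameters
$$A_L=\Sigma^{1/2}J^{-1}\Sigma^{1/2},\qquad b_L=\alpha\Sigma^{1/2}J^{-1}H^*T_1v.$$
The eigenvalues of $A_L$ lie in $[1/K,K]$.

Let $\tilde J=H^*G_1H$ and $Y=C^{1/2}G_1H$. Write $Y=O\tilde\Sigma^{1/2}$, where $\tilde\Sigma=Y^*Y$ and $O^*O=I_r$. Lemma 8a) gives
$$\|\tilde J-J\|_F+\|\tilde\Sigma-\Sigma\|_F\prec r/\sqrt n,\qquad \|H^*(G_1-T_1)v\|\prec\sqrt{r/n}.$$
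The difference $E=\tilde\Sigma^{1/2}-\Sigma^{1/2}$ solves $\tilde\Sigma^{1/2}E+E\Sigma^{1/2}=\tilde\Sigma-\Sigma$. Since $\Sigma\succeq I/K$, it follows that $\|E\|_F\prec r/\sqrt n$.

Now (1) gives
$$\|A-Y\tilde J^{-1}Y^*\|\prec r/n,\qquad \|b-\alpha Y\tilde J^{-1}H^*G_1v\|\prec r^{5/4}/n. \tag{21}$$
Combining these estimates yields
$$\|A-OA_LO^*\|_F\prec r/\sqrt n,\qquad \|b-Ob_L\|\prec r^{5/4}/\sqrt n. \tag{22}$$

For $(\hat A,\hat b)$, take instead $Y=\hat X^*G_1H/\hat e_1$, appending zero rows if $r>n$. Lemma 8a) again gives $\|Y^*Y-\Sigma\|_F\prec r/\sqrt n$. Equation (11) and $\hat e_2-\hat e_1=O(r/n)$ give (21). Hence (22) holds for this pair too, with its own isometry $O$.

*Step 3: conclusion.* Put $x_2=-\mu/\sigma$, and let $x_1$ be either $-\tilde\mu/\tilde\sigma$ or $-\hat\mu/\hat\sigma$. By Lemma 8b) and Step 1,
$$|x_1-x_2|\prec(1+|x_2|)/\sqrt n.$$
All hypotheses of Lemma 9 now hold, with $(A_2,b_2)=(OA_LO^*,Ob_L)$. The lemma gives (3) for both $P$ and $\hat F$.

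It remains to consider $\gamma=\gamma_0$. If $\gamma_0=1$, then $P=0$. Otherwise,
$$\tilde\mu\le K(r+\alpha^2)-\gamma_0n/K,\qquad \tilde\sigma\le K(\sqrt r+\gamma_0\sqrt n+\alpha).$$
Thus $-\tilde\mu/\tilde\sigma\ge\log^2n/K$, and (16) gives $P\le n^{-D}$. ∎

## APPENDIX E
## PROOF OF PROPOSITION 4 AND COROLLARY 5

*Proposition 4.* Let $\varepsilon=a/\sqrt{nr}$, where $a>0$ is a small constant. Take
$$C_0=I,\qquad C_1=\frac{I+\varepsilon HH^*}{1+\varepsilon r/N}.$$
Both matrices satisfy A-1 and A-2. The Kullback–Leibler divergence between the two training laws is at most $Kn\varepsilon^2r=Ka^2$. For small $a$, their total variation distance is therefore at most $1/2$.

At $\rho=1$, the detector compares $Z=\log(\|H^*y\|^2/\|\Pi_2y\|^2)$ with $\log(\gamma/(1-\gamma))$. Under $C_0$, the variable $Z$ is a difference of independent log-Gamma variables of shapes $r$ and $N-r$. Its mean is $\log(r/(N-r))+O(1)$ and its variance is at most $K/r$. Passing to $C_1$ shifts it by $\log(1+\varepsilon)$.

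By Chebyshev's inequality, an interval of length $K/\sqrt r$ around the mean has probability at least $1/2$. Cover it by intervals of length $\log(1+\varepsilon)$. One of them has probability at least $\varepsilon\sqrt r/K=a/(K\sqrt n)$. Its right endpoint defines a threshold $\gamma\le\min(1,Kr/n)\le\gamma_0$ at which the two false alarm probabilities differ by that amount.

Suppose an estimate were accurate to less than half this difference, with probability greater than $3/4$ under both laws. It would then contradict the total variation bound. ∎

*Corollary 5.* Apply Theorems 2 and 3 with $\epsilon/2$ and $D+1$. We have $P(\rho,0,0)=1$, while $P(\rho,\gamma_0,0)$ is much smaller than $\eta$. Since $\hat F$ is continuous in $\gamma$, the threshold exists. Part 1 then follows from (3).

For part 2, Lemma 8 and Step 1 of Appendix D give $\gamma_*\asymp r/n$ and $\|\hat A(\gamma_*)\|_F\asymp\sqrt r$. Assumption A-2 gives $h_2\ge1/K$, and hence $1-\gamma_*\ge1/K$. For bounded $x$, the threshold
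$$\gamma=\gamma_*+x\,\frac{\hat e_1\|\hat A(\gamma_*)\|_F}{\operatorname{tr}R_1}$$
therefore lies in $[0,\gamma_0]$ for large $n$.

Moving from $\gamma_*$ to $\gamma$ changes $\|\hat A\|_F$ by $O(\sqrt{r/n})$ and $\alpha^2v^*Mv$ by $O(r/n)$. Since $\|\hat b\|^2=O(\sqrt r)$, we obtain
$$\hat\mu/\hat\sigma=-x+\alpha^2\hat\delta(\rho)+o(1).$$
As $\|\hat A\|\le K$ and $\hat\sigma\to\infty$, formula (15) gives asymptotic normality, uniformly in the parameters. Theorems 2 and 3 now yield
$$P(\rho,\gamma,\alpha)=\bar\Phi\big(x-\alpha^2\hat\delta(\rho)\big)+o(1).$$
The probability $P$ is nonincreasing in $\gamma$. Taking $\alpha=0$ shows that $\hat\gamma(\rho)$ corresponds to $x=z_\eta+o(1)$, and that any threshold of level $\eta$ has $x\ge z_\eta-o(1)$. Both assertions follow. ∎

## APPENDIX F
## PROOF OF PROPOSITION 6

1) The two functions of $e$ in (2) differ by $O(r/n)$, so $e_2-e_1=O(r/n)$. Let $T_2'=\mathcal G_2(te_1C)$ and $\Theta=\operatorname{tr}C(T_1-T_2)$. Block inversion and the resolvent identity give
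$$T_1-T_2'=T_1HJ^{-1}H^*T_1,\qquad T_2'-T_2=t(e_2-e_1)T_2'CT_2.$$
In particular, $\Theta=O(r)$. Equation (2) also gives $e_2-e_1=te_1e_2\Theta/n$. Taking traces against $C$, we find
$$\Theta=d_{11}\operatorname{tr}A_L+\Theta\big(1-d_{11}+O(r/n)\big).$$
Hence $\Theta=\operatorname{tr}A_L+O(r^2/n)$, and
$$\mu=\mathbb EL-\gamma\operatorname{tr}CT_1+O\big(r^2/n+\alpha^2(r/n+\gamma)\big).$$
For $r=o(n^{2/3})$, this error is $o(\sqrt r)$. Moreover, $\operatorname{Var}L\asymp r$. Equations (17) and (22), together with Lemma 8b), give $\sigma^2/\operatorname{Var}L\to1$.

The standardized variable $L$ has a uniformly bounded density. For $r=1$, this follows from the Gamma mixture used in Appendix C. For $r\ge2$, its characteristic function is bounded by $(1+\theta^2/(Kr))^{-r/2}$, which has a uniformly bounded integral. Together with Chebyshev's inequality for large standardized thresholds, this proves $F-F_0\to0$.

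2) When $C=I$, equation (2) gives $h_1=h(c_N)$ and $h_2=h(c_N-r/n)$, where $h(c)$ is the nonnegative solution of
$$c=h+\frac{th}{1+th}.$$
With $e=(1+th)^{-1}$, differentiation gives
$$h'=\frac1{1+te^2},\qquad h''=\frac{2t^2e^3}{(1+te^2)^3}.$$
Since $\rho<1$ is fixed, $h''$ is bounded below by a positive constant on $[0,\kappa]$. We also have $d_{11}=(1+te_1^2)/(1+te_1)$, so $A_L=h'(c_N)I_r$. Taylor's formula yields
$$\Theta=rh'(c_N)-\frac{r^2}{2n}h''(\tilde c),\qquad \tilde c\in[c_N-r/n,\,c_N].$$

It suffices to argue along subsequences. For bounded $r$, the assertion follows from part 1 and Theorem 2. If $r\to\infty$, the central limit theorem gives
$$\gamma_\eta\operatorname{tr}CT_1=h'(c_N)\big(r+\sqrt r\,(z_\eta+o(1))\big).$$
At this threshold and $\alpha=0$,
$$-\mu=\sqrt r\,h'(c_N)(z_\eta+o(1))+\frac{r^2}{2n}h''(\tilde c).$$

If $r^{3/2}/n$ is bounded, then $\sigma\sim\sqrt r\,h'(c_N)$, and Theorem 2 gives the stated normal tail.

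Suppose that $r^{3/2}/n\to\infty$. If $\gamma_\eta>1$, the probability is zero. Otherwise $\gamma_\eta=O(r/n)$ lies in $[0,\gamma_0]$, and (20) gives $\sigma=O(\sqrt r)$. A signal with $\alpha^2\le\kappa\sqrt r$ changes $\mu$ by only $O(\sqrt r)$. Thus $-\mu/\sigma\to\infty$, with or without this signal, and Theorem 2 completes the proof. ∎

## REFERENCES

[1] I. Ben Atitallah, A. Kammoun, M.-S. Alouini, and T. Y. Al-Naffouri, "Optimal design of large dimensional adaptive subspace detectors," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[2] S. Kraut, L. L. Scharf, and L. T. McWhorter, "Adaptive subspace detectors," *IEEE Trans. Signal Process.*, vol. 49, no. 1, 2001.

[3] R. Couillet, A. Kammoun, and F. Pascal, "Second order statistics of robust estimators of scatter. Application to GLRT detection for elliptical signals," *J. Multivariate Anal.*, vol. 143, 2016.

[4] A. Kammoun, R. Couillet, F. Pascal, and M.-S. Alouini, "Optimal design of the adaptive normalized matched filter detector," arXiv:1501.06027.

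[5] B. D. Robinson, R. Malinas, and A. O. Hero, "High-dimensional covariance shrinkage for signal detection," arXiv:2103.11830.

[6] B. D. Robinson and V. Latimer, "Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions," arXiv:2502.02006.

[7] T. Lu, G. J. Goodhill, and H. Hu, "Optimal spectral shrinkage via Krylov approximation," arXiv:2611.02122.

[8] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty—V: The discrete case," *Bell Syst. Tech. J.*, vol. 57, 1978.

[9] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur, "A new approach for mutual information analysis of large dimensional multi-antenna channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] P. Patil and D. LeJeune, "Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning," in *Proc. ICLR*, 2024.

[11] G. H. Golub, M. Heath, and G. Wahba, "Generalized cross-validation as a method for choosing a good ridge parameter," *Technometrics*, vol. 21, 1979.

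[12] R. Couillet and M. McKay, "Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators," *J. Multivariate Anal.*, vol. 131, 2014.

[13] F. Pascal, Y. Chitour, and Y. Quek, "Generalized robust shrinkage estimator and its application to STAP detection problem," *IEEE Trans. Signal Process.*, vol. 62, no. 21, 2014.

[14] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics, vol. 1206. Springer, 1986.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
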